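\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\title{\Large\bf A Dimension-Free Implicit Lagrangian Method for Mathematical
Programs with Conic Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
This paper studies mathematical programs with complementarity constraints over an
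arbitrary closed convex cone (CMPCCs), where the cone is accessible only through
projections. Augmented Lagrangian methods for such programs can stall at
infeasible points. We show that one hypothesis is enough to overcome this: the
complementarity problem has a unique solution that depends Lipschitz continuously
on its right-hand side. Every such problem with Lipschitz smooth data, and every
such variational inequality over a closed convex set, is solved by a deterministic
first-order method whose iteration bound depends on neither the dimension nor the
set. No monotonicity is required. For affine data with condition number $\kappa$,
the bound is $O(\kappa^2\log(\kappa/\epsilon))$. For the CMPCC itself, we compute
in $O(\delta^{-1}\epsilon^{-2})$ iterations a $\delta$-feasible point that is
$\epsilon$-stationary in a sense that implies C-stationarity in the limit. In
contrast, we prove that on the same class every randomized algorithm needs, in the
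worst case, exponentially many projections to come near an M-, S- or K-stationary
point.

\medskip
\noindent{\bf Keywords.} Conic complementarity constraints, nonmonotone
variational inequality, implicit Lagrangian, Polyak--\L ojasiewicz inequality,
oracle complexity.

\section{Introduction}

Complementarity constraints over a convex cone express the optimality conditions
of a conic program or the equilibrium of a system. They occur in bilevel, robust
and inverse optimization. Their stationarity theory was developed by Ding et al.\
\cite{DSY} for semidefinite cones and by Ye and Zhou \cite{YZ} for second-order
cones. An algorithm faces an additional obstacle: to produce even one feasible
point, it must solve a complementarity problem that need not be monotone.

The augmented Lagrangian method (ALM) is attractive here because it can be run
without forming matrices. Izmailov et al.\ \cite{ISU} proved C-stationarity of its
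feasible limit points for the orthant, under a linear independence condition.
Santos et al.\ \cite{SCKG} studied the semidefinite case. Jia et al.\ \cite{JKMW}
obtained M-stationarity by projecting onto the complementarity set. Hou et al.\
\cite{HPD} showed that this projection is NP-hard for semidefinite cones and
replaced it by an inexact one. These stationarity results concern feasible limit
points. Feasibility is guaranteed when the penalty parameters or the subproblem
values stay bounded, and the latter is usually enforced with a known feasible
point.

Our starting point is the ALM of Liang et al.\ \cite{LZZLZ} for second-order cones,
which uses only projections onto the cones themselves. They showed that, when the
penalty parameter diverges, its limit points are stationary for an infeasibility
measure. Their high-dimensional experiments record how often a feasible point is
reached as the cone grows. This raises two questions. For which problems can a
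method of this kind be guaranteed to reach feasibility, at a cost that does not
grow with the cone? And which stationarity condition can it attain at such a cost?

Known answers to the first question need a sign condition or a special set. The
implicit Lagrangian of Mangasarian and Solodov \cite{MS} was extended to
variational inequalities by Peng \cite{Peng} and Yamashita et al.\ \cite{YTF},
where it is called the D-gap function. Its stationary points are solutions if the
Jacobian is positive definite or, on a box, a $P$-matrix \cite{KF}. Li et al.\
\cite{LMY} obtained a gradient inequality for it under a restricted form of strong
monotonicity. Zhao et al.\ \cite{ZZZ} derived local linear rates for gap functions
from error bound assumptions and proposed a homotopy scheme for affine problems.
Chua and Yi \cite{CY} gave a continuation method for uniformly nonsingular
problems over symmetric cones. Extragradient-type methods extend beyond
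monotonicity mainly through Minty-type conditions \cite{HZ}.

Concerning the second question, gap functions were used as penalties by Marcotte
and Zhu \cite{MZ}. The interpretation of a penalty gradient as a finite difference
of lower-level solutions comes from bilevel optimization, where the lower level is
a minimization problem \cite{KKWN,KPWZS}.

We assume that the lower-level problem is uniquely and Lipschitz solvable. This is
the global form of Robinson's strong regularity \cite{Rob}, the standard
hypothesis of the implicit programming approach \cite{OKZ}. Our results are the
following.
\begin{itemize}
\item Every smooth variational inequality with this property is solved by a
first-order method with a dimension-free iteration bound, polynomial in the
condition number and logarithmic in the accuracy (Theorem \ref{solve}). For affine
problems the property is also necessary for the underlying gradient inequality
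(Theorem \ref{PL}).
\item For CMPCCs with such a lower level, we obtain feasibility and stationarity
at a dimension-free rate, without a feasible starting point or a further
constraint qualification (Theorems \ref{upper} and \ref{limit}).
\item On the same class, approaching an M-stationary point takes exponentially
many projections. So does approaching the feasible set once a single linear
coupling constraint is added, even under a global error bound (Theorem
\ref{lower}).
\end{itemize}

Section 2 fixes the setting and collects the properties of the merit function.
Section 3 presents and analyzes the algorithms. Section 4 contains an example and
the lower bound, and Section 5 lists what remains open.

\section{Preliminaries}

Norms are Euclidean, and $\B(w,R)$ is an open ball. We write $\J F$ for the
Jacobian of $F$ and $\nabla F$ for its transpose. The limiting normal cone to a
closed set $A$ is $\N_A$; see \cite{RW}. Let $\K\subset\R^m$ be a nonempty closed
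convex set with projection $\Pi_\K$, and put
\[
\Omega:=\{(a,b)\mid a\in\K,\ \langle b,c-a\rangle\ge0\ \ \forall c\in\K\},
\qquad D(w):=\dist(w,\Omega).
\]
If $\K$ is a cone with dual cone $\K^*$, then $(a,b)\in\Omega$ means
$\K\ni a\perp b\in\K^*$. A \emph{chord} is a difference
$(\Delta a,\Delta b)=\omega-\omega'$ of two points of $\Omega$, called its
endpoints. Every chord satisfies
\begin{equation}\label{mono}
\langle\Delta a,\Delta b\rangle\le0 .
\end{equation}
The Minty map $\zeta\mapsto(\Pi_\K\zeta,\Pi_\K\zeta-\zeta)$ is a bi-Lipschitz
bijection from $\R^m$ onto $\Omega$, with inverse $(a,b)\mapsto a-b$. Since
$\Pi_\K$ is a Lipschitz gradient mapping, it is differentiable almost everywhere,
and its Jacobian is symmetric wherever it exists.

We consider the problem
\begin{equation}\label{P}
{\rm CMPCC}\qquad \min\ f(z)\quad\mbox{s.t.}\quad z=(x,y)\in Z:=X\times\R^m,\quad
\Phi(z):=(y,F(x,y))\in\Omega,
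\end{equation}
where $X\subset\R^n$ is nonempty, closed and convex. Constraints
$\K\ni G(x,y)\perp H(x,y)\in\K^*$ take this form with the lower-level variable
$(y,a)$, the cone $\R^m\times\K$ and the mapping $(G-a,H)$.

\begin{defi}
Let $\kappa\ge1$. A mapping $F:\R^m\to\R^m$ is \emph{$\kappa$-well posed} if, for
each $q\in\R^m$, exactly one $y$ satisfies $(y,F(y)-q)\in\Omega$, and this $y$ is a
$\kappa$-Lipschitz function of $q$.
\end{defi}

\begin{assu}\label{A}
The Jacobian $\J F$ is $L_F$-Lipschitz, $\|\J F\|\le1$ everywhere, and
$F(x,\cdot)$ is $\kappa$-well posed for every $x\in X$.
\end{assu}

The bound $\|\J F\|\le1$ is achieved by scaling $F$, so $\kappa$ is a condition
number. Strongly monotone mappings are well posed, and so are $P$-matrices on the
orthant and bi-Lipschitz mappings on $\K=\R^m$. We write $y(x)$ for the
lower-level solution with $q=0$.

Stationarity of a feasible point $z$ is expressed by
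\begin{equation}\label{stat}
0\in\nabla f(z)+\nabla\Phi(z)(u,v)+\N_Z(z)
\end{equation}
together with a restriction on $(u,v)\in\R^m\times\R^m$. The point is
\emph{M-stationary} if $(u,v)\in\N_\Omega(\Phi(z))$, and \emph{S-stationary} if
$(u,v)$ is a regular normal. It is \emph{C-stationary} if $v=S(u+v)$ for some $S$
in the Clarke Jacobian $\partial\Pi_\K(y-F(z))$. For a cone, \emph{K-stationarity}
is the KKT condition of the formulation $y\in\K$, $F\in\K^*$,
$\langle y,F\rangle\le0$. It implies S-stationarity, and hence M-stationarity. We
use one more notion, based on Bouligand's paratingent cone.

\begin{defi}
A feasible point $z$ is \emph{chord-stationary} if \eqref{stat} holds with
$(v,-u)=\lim\rho_k(\omega_k-\omega_k')$ for some $\rho_k>0$ and
$\omega_k,\omega'_k\in\Omega$ tending to $\Phi(z)$. A point $z\in Z$ is
\emph{$(\delta,\epsilon)$-chord-stationary} if the right-hand side of \eqref{stat}
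contains a vector of norm at most $\epsilon$, where $(v,-u)$ is a positive
multiple of a chord whose endpoints lie within distance $\delta$ of $\Phi(z)$.
\end{defi}

For $w=(a,b)$ and $t>0$, let
\begin{gather*}
\phi_t(w):=\max_{c\in\K}\Big\{\langle b,a-c\rangle-\tfrac1{2t}\|a-c\|^2\Big\},
\qquad \psi:=\phi_2-\phi_{1/2},\\
r_t(w):=a-\Pi_\K(a-tb),\qquad P_tw:=w-(r_t(w),r_t(w)/t).
\end{gather*}
The function $\psi$ is a D-gap function. The next lemma restates estimates that
are essentially known \cite{YTF} in the geometric form that we need.

\begin{lema}\label{psi}
The function $\psi$ is nonnegative and continuously differentiable. With
$(u,v)=\nabla\psi(w)$, the following hold.
\begin{itemize}
\item[\rm(i)] For $t\in\{\frac12,2\}$, $P_tw\in\Omega$ and
$\|w-P_tw\|\le3D(w)$. Moreover, $(v,-u)=P_{1/2}w-P_2w$, and every chord arises in
this way from some $w$.
\item[\rm(ii)] $\nabla\psi$ is $5$-Lipschitz and $\sqrt\psi$ is $2$-Lipschitz.
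\item[\rm(iii)] $\frac13D\le\sqrt\psi\le2D$, \
$\frac14\|\nabla\psi\|\le\sqrt\psi\le\frac43\|\nabla\psi\|$, \ and \
$D\le2\|\nabla\psi\|$.
\end{itemize}
\end{lema}

\begin{proof}
By the characterization of the projection, $P_tw$ is the unique $(c,d)\in\Omega$
with $c-td=a-tb$. The vectors $a-\frac12b$ and $a-2b$ can be prescribed
independently, so $(P_{1/2}w,P_2w)$ ranges over $\Omega\times\Omega$. The maximum
in $\phi_t$ is attained only at $\Pi_\K(a-tb)$, which gives
$\nabla\phi_t=(b-r_t/t,\,r_t)$. Hence
\begin{equation}\label{uv}
u=2r_{1/2}-\tfrac12r_2,\quad v=r_2-r_{1/2},\qquad
r_{1/2}=\tfrac13(2u+v),\quad r_2=\tfrac23(u+2v).
\end{equation}
The first two identities say that $(v,-u)=P_{1/2}w-P_2w$.

Let $w'=(a',b')$ and $p=r_t(w)-r_t(w')$. Applying \eqref{mono} to
$P_tw-P_tw'$ shows that $p$ lies in the closed ball having the segment from $a-a'$
to $t(b-b')$ as a diameter. Thus $\|p\|^2\le\|a-a'\|^2+t^2\|b-b'\|^2$, and $r_t$
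is $\max\{1,t\}$-Lipschitz. Since $r_t$ vanishes on $\Omega$, we have
$\|r_{1/2}\|\le D$ and $\|r_2\|\le2D$. It follows that
$\|w-P_tw\|\le\sqrt5D(w)$, and by \eqref{uv} that $\nabla\psi$ is
$2\sqrt5$-Lipschitz.

Inserting the maximizer of each $\phi_t$ into the other one gives
\[
\tfrac34\|r_{1/2}\|^2\le\psi\le\tfrac34\|r_2\|^2 .
\]
Also $D\le\sqrt5\|r_{1/2}\|$. With \eqref{uv}, these yield
$\frac3{20}D^2\le\psi\le3D^2$, $\psi\le\frac53\|\nabla\psi\|^2$ and
$D\le\frac53\|\nabla\psi\|$. Finally, a nonnegative function with $5$-Lipschitz
gradient satisfies $\|\nabla\psi\|^2\le10\psi$. This proves the remaining claims.
\end{proof}

\section{Implicit Lagrangian framework for CMPCC}

For $\rho>0$, define
\[
\theta(z):=\psi(\Phi(z)),\qquad \mathcal L_\rho(z):=f(z)+\rho\,\theta(z).
\]
If $\K$ is a cone, Moreau's decomposition gives
\[
\psi(a,b)=\langle a,b\rangle+\dist^2(a-\tfrac b2,\K)-\|\tfrac b2\|^2
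+\dist^2(b-\tfrac a2,\K^*)-\|\tfrac a2\|^2 .
\]
Thus $\mathcal L_\rho$ is obtained from the augmented Lagrangian of \cite{LZZLZ},
with penalty parameter $2\rho$, by substituting $-\rho F$ and $-\rho y$ for the
cone multipliers and $\rho\langle y,F\rangle$ for the orthogonality term. This is
the substitution of Mangasarian and Solodov \cite{MS}. One gradient of $\theta$
costs two projections onto $\K$, one value of $F$ and one product with $\nabla F$.

\subsection{Feasibility and its complexity}

In this subsection $x$ is fixed and suppressed. We put
\[
\theta_q(y):=\psi(y,F(y)-q),\qquad r_0:=\frac1{12000\,\kappa^2L_F}\in(0,\infty].
\]
With $M=\J F(y)$, Lemma \ref{psi} shows that
$\nabla\theta_q(y)=M^T\Delta a-\Delta b$ for a chord whose length is comparable to
the infeasibility. Well-posedness, however, gives a lower bound on
$\|M\Delta a-\Delta b\|$. The next lemma passes from one bound to the other with
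constants independent of $m$ and $\K$. Its proof uses \L ojasiewicz's retraction
by the gradient flow \cite{Loj}.

\begin{lema}\label{adj}
Let $\|M\|\le1$, $\nu\ge1$, $w_0\in\R^{2m}$ and $R\in(0,\infty]$. Suppose that
every chord with endpoints in $\B(w_0,R)$ satisfies
\begin{equation}\label{primal}
\|(\Delta a,\Delta b)\|\le\nu\|M\Delta a-\Delta b\| .
\end{equation}
Then every chord with endpoints in $\B(w_0,R/(160\nu))$ satisfies
\begin{equation}\label{dual}
\|(\Delta a,\Delta b)\|\le10\nu\|M^T\Delta a-\Delta b\| .
\end{equation}
\end{lema}

\begin{proof}
It suffices to treat $R<\infty$. Let $\omega=(a,b)$ and $\omega'=(a',b')$ be the
endpoints. By density, we may assume that $\Pi_\K$ has a Jacobian $S=S^T$ at
$\zeta':=a'-b'$. Define
\[
w(y):=\omega'+\big(y-a',\,M^T(y-a')\big),\qquad V(y):=\psi(w(y)).
\]
Then $V(a')=0$ and $D(w(y))\le\|w(y)-\omega'\|\le\sqrt2\|y-a'\|$.

\emph{Step 1: a gradient inequality.} Let $\|y-a'\|<R/8$ and
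$(u,v)=\nabla\psi(w(y))$. By Lemma \ref{psi}(i), $(v,-u)$ is a chord whose
endpoints are within distance $4\sqrt2R/8+R/160<R$ of $w_0$. Since
$\nabla V(y)=Mv+u$, inequality \eqref{primal} and Lemma \ref{psi}(iii) give
\begin{equation}\label{PLV}
\sqrt{V(y)}\le\tfrac43\nu\|\nabla V(y)\|\qquad\mbox{on }\B(a',R/8).
\end{equation}

\emph{Step 2: the gradient flow.} Consider $\dot y=-\nabla V(y)$ with
$y(0)=y_0\in U:=\B(a',R/(80\nu))$. The flow exists for all time and is continuous
in $y_0$, because $\nabla V$ is Lipschitz. Zeros of $V$ are equilibria. Along any
other trajectory, as long as \eqref{PLV} applies,
\[
\|\dot y\|\le-3\nu\frac{d}{dt}\sqrt V,\qquad \frac{d}{dt}V\le-\frac{V}{2\nu^2}.
\]
The length traveled is therefore at most
$3\nu\sqrt{V(y_0)}\le9\nu\|y_0-a'\|$. Since $10\nu\|y_0-a'\|<R/8$, the trajectory
never leaves $\B(a',R/8)$. Its length after time $t$ is at most
$3\nu e^{-t/(4\nu^2)}\sqrt{V(y_0)}$. Hence it converges, uniformly in $y_0\in U$,
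to a zero $\pi(y_0)$ of $V$. The mapping $\pi$ is continuous, $\pi(a')=a'$, and
\begin{equation}\label{len}
\|y_0-\pi(y_0)\|\le3\nu\sqrt{V(y_0)} .
\end{equation}

\emph{Step 3: the zero $a'$ is isolated.} Consider the normal maps
\begin{equation}\label{normal}
T(\zeta):=\zeta+(M-I)\Pi_\K\zeta,\qquad T_*(\zeta):=\zeta+(M^T-I)\Pi_\K\zeta .
\end{equation}
By \eqref{primal}, $\|\zeta-\zeta'\|\le\sqrt2\nu\|T(\zeta)-T(\zeta')\|$ near
$\zeta'$, so $\J T(\zeta')$ is nonsingular. Since $S$ is symmetric,
\[
\det\J T_*(\zeta')=\det(I+S(M-I))=\det(I+(M-I)S)\neq0 .
\]
Thus $\zeta'$ is an isolated solution of $T_*(\zeta)=T_*(\zeta')$. If $V(y)=0$,
then $w(y)\in\Omega$, and its Minty parameter $\zeta$ solves this equation. Since
$\zeta$ is continuous in $y$ and $y=\Pi_\K\zeta$, the zero $a'$ is isolated.

\emph{Step 4: conclusion.} The set $\pi(U)$ is a connected set of zeros containing
$a'$, so $\pi\equiv a'$. Put $E:=\|M^T\Delta a-\Delta b\|=\|w(a)-\omega\|$. As
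$a\in U$, \eqref{len} gives $\|\Delta a\|\le6\nu D(w(a))\le6\nu E$. Then
$\|\Delta b\|\le\|\Delta a\|+E\le7\nu E$, and \eqref{dual} follows.
\end{proof}

Theorem \ref{PL} shows that well-posedness yields a Polyak--\L ojasiewicz
inequality, and that for affine problems the two are equivalent.

\begin{thm}\label{PL}
{\rm(i)} Under Assumption \ref{A}, if $\sqrt{\theta_q(y)}\le r_0$, then
\begin{equation}\label{PLineq}
\|\nabla\psi(y,F(y)-q)\|\le40\kappa\|\nabla\theta_q(y)\|,\qquad
\sqrt{\theta_q(y)}\le54\kappa\|\nabla\theta_q(y)\| .
\end{equation}
For affine $F$ these inequalities hold for all $y$ and $q$.

{\rm(ii)} Conversely, let $F$ be any affine mapping with $\|\J F\|\le1$. If, for
some $\mu\ge1$, $\sqrt{\theta_q(y)}\le\mu\|\nabla\theta_q(y)\|$ for all $y$ and
$q$, then $F$ is $40\mu$-well posed.
\end{thm}

\begin{proof}
(i) Let $M=\J F(y)$, $w_0=(y,F(y)-q)$ and $R=1/(2\kappa L_F)$. Take a chord with
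endpoints $(a,b),(a',b')\in\B(w_0,R)$, and put $E=\|M\Delta a-\Delta b\|$. The
points $a$ and $a'$ are the solutions for the right-hand sides $F(a)-b$ and
$F(a')-b'$. Therefore
\[
\|\Delta a\|\le\kappa\|F(a)-F(a')-\Delta b\|\le\kappa E+\tfrac12\|\Delta a\| .
\]
Hence $\|\Delta a\|\le2\kappa E$ and $\|\Delta b\|\le3\kappa E$, so
\eqref{primal} holds with $\nu=4\kappa$. If $L_F>0$, the points $P_{1/2}w_0$ and
$P_2w_0$ are within distance $9r_0<R/(160\nu)$ of $w_0$. If $L_F=0$, then
$R=\infty$. In both cases \eqref{dual} applies to their difference, which is the
first inequality in \eqref{PLineq}. The second follows from Lemma \ref{psi}(iii).

(ii) Every $w$ has the form $(y,F(y)-q)$. By Lemma \ref{psi}(i) and (iii), every
chord therefore satisfies \eqref{primal} with $M=\nabla F$ and $\nu=4\mu$. Lemma
\ref{adj} gives $\|\Delta a\|\le40\mu\|\J F\,\Delta a-\Delta b\|$ for all chords.
This proves uniqueness and the Lipschitz bound. A solution exists because, as in
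Step 2 above, the gradient flow of $\theta_q$ converges to a zero.
\end{proof}

For nonlinear $F$, we keep the iterates in the region where \eqref{PLineq} holds by
moving the right-hand side gradually.

\begin{alg}[Lower-level solver]\label{A1}
Choose any $y^0\in\K$. Put $q^0=F(y^0)$ and $R_0=\|q^0\|$, and stop if $R_0=0$.
Put $r=\min\{r_0,R_0\}$, $\gamma=1/(2\cdot10^5\kappa^2)$ and $j=0$.

\noindent{\bf Step 1.} Set $y^{j+1}=y^j-\frac1{11}\nabla\theta_{q^j}(y^j)$.

\noindent{\bf Step 2.} Set $q^{j+1}=\max\{0,\,1-(j+1)\gamma r/(2R_0)\}\,q^0$.
Increase $j$ by one and go to Step 1.
\end{alg}

Theorem \ref{solve} answers the first question of the introduction.

\begin{thm}\label{solve}
Let Assumption \ref{A} hold, and let $y^*$ be the solution of
$(y,F(y))\in\Omega$. There is an absolute constant $C$ such that, for every
$\epsilon>0$, Algorithm \ref{A1} gives $\|y^j-y^*\|\le\epsilon$ whenever
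\[
j\ \ge\ C\Big(\kappa^4L_FR_0+\kappa^2\log\big(2+\kappa R_0/\epsilon\big)\Big).
\]
\end{thm}

\begin{proof}
Let $\sqrt{\theta_q(y)}\le r_0$. The mapping $y\mapsto(y,F(y))$ is
$\sqrt2$-Lipschitz. By the chain rule and Lemma \ref{psi}, every $y'$ satisfies
\begin{equation}\label{smooth}
\|\nabla\theta_q(y')-\nabla\theta_q(y)\|
\le\Big(10+4L_F\sqrt{\theta_q(y)}\Big)\|y'-y\|\le11\|y'-y\| .
\end{equation}
For $y^+=y-\frac1{11}\nabla\theta_q(y)$, integration gives
$\theta_q(y^+)\le\theta_q(y)-\frac1{22}\|\nabla\theta_q(y)\|^2$. By
\eqref{PLineq},
\begin{equation}\label{contr}
\sqrt{\theta_q(y^+)}\le(1-\gamma)\sqrt{\theta_q(y)} .
\end{equation}
We claim that $\sqrt{\theta_{q^j}(y^j)}\le r$ for all $j$. This holds for $j=0$,
since $(y^0,0)\in\Omega$. If it holds for $j$, then \eqref{contr} and Lemma
\ref{psi}(ii) give
\[
\sqrt{\theta_{q^{j+1}}(y^{j+1})}\le(1-\gamma)r+2\|q^{j+1}-q^j\|\le r .
\]
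From the index $j_0=\lceil2R_0/(\gamma r)\rceil=O(\kappa^2+\kappa^4L_FR_0)$ onward
we have $q^j=0$, and therefore
$\sqrt{\theta_0(y^j)}\le(1-\gamma)^{j-j_0}R_0$.

Finally, for any $y$, let $(a,b)\in\Omega$ be nearest to $(y,F(y))$. Then
\begin{equation}\label{EB}
\|y-y^*\|\le\|y-a\|+\kappa\|F(a)-b\|\le3\kappa D(y,F(y))\le9\kappa\sqrt{\theta_0(y)} .
\end{equation}
Applying this to $y^j$ completes the proof.
\end{proof}

\subsection{Convergence and complexity analysis}

We return to problem \eqref{P}.

\begin{assu}\label{Bf}
The function $f$ is bounded below and $\ell$-Lipschitz with $\ell>0$, and
$\nabla f$ is $L_f$-Lipschitz.
\end{assu}

\begin{alg}[Implicit Lagrangian method]\label{A2}
Choose $\delta,\epsilon>0$, $x^0\in X$ and $\Upsilon>0$ with
$\Upsilon\ge f(x^0,y(x^0))-\inf f$. Put $k=0$ and
\[
\rho=\max\{240\kappa(\ell+\epsilon)/\delta,\ 2\Upsilon/r_0^2\},\qquad
\beta=L_f+11\rho .
\]
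\noindent{\bf Step 1.} Use Algorithm \ref{A1} to find $y^0$ within distance
$\min\{\Upsilon/(2\ell),\sqrt{\Upsilon/(16\rho)}\}$ of $y(x^0)$. Set
$z^0=(x^0,y^0)$.

\noindent{\bf Step 2.} Set
$z^{k+1}=\Pi_Z\big(z^k-\nabla\mathcal L_\rho(z^k)/\beta\big)$.

\noindent{\bf Step 3.} If $2\beta\|z^{k+1}-z^k\|\le\epsilon$, return $z=z^{k+1}$
and $(u,v)=\rho\nabla\psi(\Phi(z))$. Otherwise increase $k$ by one and go to
Step 2.
\end{alg}

The cost of Step 1 is logarithmic in $1/\delta$ by Theorem \ref{solve}. Theorem
\ref{upper} bounds the remaining work.

\begin{thm}\label{upper}
Under Assumptions \ref{A} and \ref{Bf}, Algorithm \ref{A2} executes Step 2 at most
\[
1+\frac{16\beta\Upsilon}{\epsilon^2}
=1+O\Big(\Big(L_f+\kappa^4L_F^2\Upsilon+\frac{\kappa(\ell+\epsilon)}{\delta}\Big)
\frac{\Upsilon}{\epsilon^2}\Big)
\]
times, where the implied constant is absolute. Its output $z=(x,y)$ is
$(\delta,\epsilon)$-chord-stationary with multiplier $(u,v)$, and
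\[
\|(u,v)\|\le40\kappa(\ell+\epsilon),\qquad D(\Phi(z))\le\delta/3,\qquad
\|y-y(x)\|\le\kappa\delta .
\]
\end{thm}

\begin{proof}
Lemma \ref{psi}(iii) gives $\theta(z^0)\le8\|y^0-y(x^0)\|^2$. Hence $z^0$ belongs to
\[
Z_0:=\{z\in Z\mid\mathcal L_\rho(z)\le\inf f+2\Upsilon\}.
\]
On $Z_0$ we have $\theta\le2\Upsilon/\rho\le r_0^2$. The computation in
\eqref{smooth}, now in both variables, shows that
\[
\|\nabla\mathcal L_\rho(z')-\nabla\mathcal L_\rho(z)\|\le\beta\|z'-z\|
\qquad\mbox{for } z\in Z_0\mbox{ and all }z'.
\]
If $z^k\in Z_0$, this bound and the projection inequality give
\[
\mathcal L_\rho(z^{k+1})\le\mathcal L_\rho(z^k)-\tfrac\beta2\|z^{k+1}-z^k\|^2 .
\]
So all iterates lie in $Z_0$. Every nonterminal iteration lowers $\mathcal L_\rho$
by more than $\epsilon^2/(8\beta)$, which proves the iteration bound.

At termination, $\beta(z^k-z)-\nabla\mathcal L_\rho(z^k)\in\N_Z(z)$. Therefore
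\begin{equation}\label{res}
\dist\big(0,\nabla\mathcal L_\rho(z)+\N_Z(z)\big)\le2\beta\|z-z^k\|\le\epsilon,
\end{equation}
where $\nabla\mathcal L_\rho(z)=\nabla f(z)+\nabla\Phi(z)(u,v)$. The $y$-component
of \eqref{res} gives $\rho\|\nabla_y\theta(z)\|\le\ell+\epsilon$. By
\eqref{PLineq}, $\|(u,v)\|\le40\kappa(\ell+\epsilon)$. Lemma \ref{psi}(iii) then
yields $3D(\Phi(z))\le6\|(u,v)\|/\rho\le\delta$. By Lemma \ref{psi}(i),
$(v,-u)/\rho$ is a chord with endpoints within distance $\delta$ of $\Phi(z)$. The
last estimate of the theorem follows from \eqref{EB}.
\end{proof}

Theorem \ref{limit} describes the limit points. Their feasibility is part of the
conclusion.

\begin{thm}\label{limit}
Let Assumptions \ref{A} and \ref{Bf} hold, and let $z_k$ be outputs of Algorithm
\ref{A2} for tolerances $\delta_k,\epsilon_k\to0$. Then every limit point $z^*$ of
$\{z_k\}$ is feasible, chord-stationary and C-stationary.
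\end{thm}

\begin{proof}
By Theorem \ref{upper}, $D(\Phi(z_k))\to0$ and the multipliers are bounded. Along
a subsequence, $z_k\to z^*$ and $(u_k,v_k)\to(u,v)$. Since $\N_Z$ has a closed
graph, $z^*$ is feasible and chord-stationary. Let $\zeta_k,\zeta_k'$ be the Minty
parameters of the endpoints of the $k$th chord. Both tend to
$\zeta^*=y^*-F(z^*)$, and
\[
u_k+v_k=\rho_k(\zeta_k-\zeta'_k),\qquad v_k=\rho_k(\Pi_\K\zeta_k-\Pi_\K\zeta_k').
\]
The mean value theorem \cite[Proposition 2.6.5]{Cl} gives $v_k=S_k(u_k+v_k)$, with
$S_k$ in the convex hull of the Clarke Jacobians of $\Pi_\K$ on
$[\zeta_k,\zeta'_k]$. The mapping $\partial\Pi_\K$ is upper semicontinuous with
compact convex values. Hence a limit point $S$ of $\{S_k\}$ lies in
$\partial\Pi_\K(\zeta^*)$ and satisfies $v=S(u+v)$.
\end{proof}

When $x$ can perturb the lower level in every direction, the result can be stated
for the implicit objective $\Psi(x):=f(x,y(x))$. Let $\partial_r\Psi(x)$ be its
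Goldstein subdifferential, the closed convex hull of its gradients in $\B(x,r)$.

\begin{cor}\label{gold}
In the setting of Theorem \ref{upper}, let $F(x,y)=My+Nx+c$ with
$NN^T\succeq\sigma^2I$ and $\sigma>0$. Then the output satisfies
\[
\dist\big(0,\partial_{C\delta}\Psi(x)+\N_X(x)\big)\le C(\epsilon+\delta),
\]
where $C$ depends only on $\kappa$, $\sigma$ and $L_f$.
\end{cor}

\begin{proof}
Implied constants below depend only on $\kappa$, $\sigma$ and $L_f$. By the proof
of Theorem \ref{PL}(i), \eqref{primal} and \eqref{dual} hold for all chords with
$\nu=4\kappa$. The maps \eqref{normal} are thus bi-Lipschitz, and they are onto by
invariance of domain. Put $Y=\Pi_\K\circ T^{-1}$ and $Y_*=\Pi_\K\circ T_*^{-1}$,
so that $y(x)=Y(-Nx-c)$. Wherever $\Pi_\K$ has a Jacobian $S$ at $\zeta$,
\[
\J Y_*(T_*\zeta)=S(I+(M^T-I)S)^{-1}=\nabla Y(T\zeta),
\]
and the points $T_*\zeta$ of this kind have full measure.

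Let $\xi,\xi'$ be the values of $T_*$ at the Minty parameters of the endpoints of
the final chord. Then $v=\rho(Y_*(\xi)-Y_*(\xi'))$ and
$u+M^Tv=\rho(\xi-\xi')$. Integrate $\J Y_*$ along almost every small translate of
the segment $[\xi,\xi']$ and pass to the limit. This gives $v=W(u+M^Tv)$, where
$W$ lies in the closed convex hull of matrices $\nabla Y(T\zeta)$ with
$\|\zeta-(y-F(z))\|=O(\delta)$. In particular $\|W\|\le\kappa$.

For each such $\zeta$ we have $\|T\zeta+Nx+c\|=O(\delta)$. Hence
$T\zeta=-Nx'-c$ for some $x'$ with $\|(x',y(x'))-z\|=O(\delta)$, and
\[
\nabla\Psi(x')=\nabla_xf(z)-N^T\nabla Y(T\zeta)\nabla_yf(z)+O(\delta).
\]
By \eqref{res}, $\|u+M^Tv+\nabla_yf(z)\|\le\epsilon$. Averaging shows that
$\nabla_xf(z)+N^Tv$ is within $\kappa\epsilon+O(\delta)$ of
$\partial_{C\delta}\Psi(x)$. The $x$-component of \eqref{res} finishes the proof.
\end{proof}

\begin{remark}
Corollary \ref{gold} yields an $(\epsilon,\epsilon)$-Goldstein stationary point
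deterministically in $O(\epsilon^{-3})$ iterations. For general Lipschitz
functions, no deterministic first-order method has a dimension-free bound
\cite{JKLSZ}. The high-dimensional test problems in \cite{LZZLZ} have an affine
lower level with $M$ positive definite. After the slack variable is eliminated and
$F$ is scaled, they satisfy Assumption \ref{A}.
\end{remark}

\section{An example and a lower bound}

We first show that the change of merit function is needed.

\begin{ex}
Let $\K=\R^2_+$ and $F(y)=(y_1-3y_2+3,\ y_2)$. For the right-hand side $q$, the
solution is $y_2=\max\{q_2,0\}$ and $y_1=\max\{q_1+3y_2-3,0\}$. Thus $F$ is well
posed. At $\bar y=(4,3)$ we have $F(\bar y)=(-2,3)$ and
$\langle\bar y,F(\bar y)\rangle=1$. Near $\bar y$, the infeasibility measure (3.5)
of \cite{LZZLZ} equals $\frac12F_1(y)^2+\frac12\langle y,F(y)\rangle^2$. Its
gradient and Hessian at $\bar y$ are
\[
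-2\begin{pmatrix}1\\-3\end{pmatrix}+\begin{pmatrix}2\\-6\end{pmatrix}=0,
\qquad\begin{pmatrix}7&-18\\-18&47\end{pmatrix}\succ0 .
\]
For bounded multipliers, the augmented Lagrangian of \cite{LZZLZ} divided by $\rho$
converges locally uniformly to this measure. Whatever the objective, it therefore
has local minimizers tending to the infeasible point $\bar y$. By Theorem
\ref{PL}, the function $\theta$ for the scaled mapping $F/4$ has no infeasible
stationary point.
\end{ex}

\begin{remark}
Theorem 3.4 of \cite{LZZLZ} asserts K-stationarity for unbounded penalty
parameters, which would be stronger than Theorem \ref{limit}. That assertion fails
already for the orthant; compare \cite{ISU}. For
$\min\{-z_1-z_2\mid0\le z_1\perp z_2\ge0\}$ with zero cone multipliers and a
bounded orthogonality multiplier $\bar\eta$, the subproblem is stationary at
$(t,t)$ whenever $t>0$ and $t(\bar\eta+\rho t^2)=1$. As $\rho\to\infty$ these
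points tend to the origin, which satisfies their constraint qualification and is
not K-stationary.
\end{remark}

Theorem \ref{lower} shows that no method can strengthen Theorem \ref{upper} to
proximity to an M-stationary point. The idea of hiding the descent directions in a
random spherical cap is due to Kornowski and Shamir \cite{KS}, who used it for
general Lipschitz functions. Here the smooth data are known, and the difficulty
has to be placed in a convex cone.

For $n\ge3$, let $X=\R^n$ and $y=(s,t,\eta)\in\R\times\R\times\R^n$, and put
\begin{equation}\label{hard}
F(x,y)=y-(1,-1,x),\qquad h(x,y)=x_1-2\eta_1-1,\qquad f=\sqrt{1+h^2}.
\end{equation}
Then $y(x)=\Pi_\K(1,-1,x)$. After $F$ is scaled by $\frac12$, Assumptions \ref{A}
and \ref{Bf} hold with absolute constants for every cone $\K$.

\begin{thm}\label{lower}
There is an absolute constant $C$ with the following property. Consider any
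randomized algorithm that knows the data \eqref{hard} and accesses the cone through
at most $Q$ projections. Then there is a closed convex cone $\K\subset\R^{n+2}$
such that:
\begin{itemize}
\item[\rm(i)] The M-, S- and K-stationary points of \eqref{P} are exactly the
feasible points with $h=0$. Every feasible $z$ is within distance $C|h(z)|$ of such
a point.
\item[\rm(ii)] With probability at least $1-(Q+1)\exp(-(n-1)/32)$, the output of
the algorithm is at distance more than $1/3$ from all these points.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: the cones.} Fix $\vartheta\in C^\infty(\R)$ that vanishes on
$(-\infty,\frac12]$ and is positive elsewhere. On the unit sphere of $\R^3$ define
\[
\Gamma(\alpha_1,\alpha_2):=
\frac{\alpha_1\big(2\vartheta(\alpha_2)-\alpha_2\vartheta'(\alpha_2)\big)}
{1+\alpha_1^2},
\]
where $\alpha_1,\alpha_2$ are the first two coordinates. The quotient
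$\vartheta(\alpha_2)/\alpha_2^2$ is not constant on $(\frac12,1)$, so
$\Gamma\not\equiv0$. As $\Gamma$ is odd in $\alpha_1$, its maximum is positive. By
Sard's theorem, we can multiply $\vartheta$ by a positive constant so that $1$ is a
regular value of $\Gamma$ on the sphere and $\max\Gamma>1$.

Let $e_1$ be the first coordinate vector of $\R^n$, and let $e\perp e_1$ be a unit
vector. For $\eta\ne0$ put $\alpha_1=\eta_1/\|\eta\|$ and
$\alpha_2=\langle e,\eta\rangle/\|\eta\|$. Define, with value zero at the origin,
\[
p_0(\eta):=-\eta_1\|\eta\|,\qquad
p_e(\eta):=p_0(\eta)+\|\eta\|^2\vartheta(\alpha_2).
\]
Off the origin, these are fixed smooth functions of
$(\eta_1,\langle e,\eta\rangle,\|\eta\|)$, positively homogeneous of degree two.
Since the Hessian of $\|\eta\|$ has norm $1/\|\eta\|$, their gradients are
Lipschitz with an absolute constant $C_0$. Differentiation gives
\[
g(\eta):=\frac{\partial p_e}{\partial\eta_1}(\eta)
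=\|\eta\|(1+\alpha_1^2)\big(\Gamma(\alpha_1,\alpha_2)-1\big).
\]
We claim that there is an absolute constant $c_0>0$ such that each $\eta\in\R^n$
admits unit vectors $d^+$ and $d^-$ with
\begin{equation}\label{slope}
g'(\eta;d^+)\ge c_0,\qquad g'(\eta;d^-)\le-c_0 .
\end{equation}
To see this, restrict $g$ to a three-dimensional subspace containing $e_1$, $e$
and $\eta$. The restriction is one fixed function on $\R^3$, positively
homogeneous of degree one. Off the origin its gradient is nonzero, by Euler's
identity where $g\ne0$ and by the choice of regular value where $g=0$. By
homogeneity and compactness the gradient is bounded away from zero. At the origin,
$g'(0;d)=g(d)$ takes both signs. This proves \eqref{slope}.

Let $\tau=1/(2C_0)$. For $i\in\{0,e\}$ put
\[
\varphi_i(\eta):=\tfrac12\|\eta\|^2+\tau p_i(\eta),\qquad
\K_i:=\{(s,t,\eta)\mid s\ge0,\ t\ge0,\ st\ge\varphi_i(\eta)\}.
\]
Each $\varphi_i$ is nonnegative, convex and positively homogeneous of degree two,
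so $\sqrt{\varphi_i}$ is convex. Since $\sqrt{st}$ is concave, $\K_i$ is a closed
convex cone. It is a perturbation of the rotated second-order cone. Note that
$\K_e\subset\K_0$.

\emph{Step 2: the feasible set.} Take $\K=\K_e$ and write $\varphi=\varphi_e$. The
points of $\Omega$ with $s>0$ and nonzero second component are
\[
\chi(s,\lambda,\eta):=\Big(\big(s,\tfrac{\varphi(\eta)}s,\eta\big),\
\lambda\big(\tfrac{\varphi(\eta)}s,s,-\nabla\varphi(\eta)\big)\Big),
\qquad s,\lambda>0 .
\]
Given $x$, let $\eta$ be the unique solution of $\eta+\nabla\varphi(\eta)=x$, and
let $s\ge1$ satisfy $s(s-1)=\varphi(\eta)$. For $y=(s,s-1,\eta)$ we have
$\Phi(x,y)=\chi(s,1,\eta)\in\Omega$, so $y=y(x)$. Thus $\eta$ parametrizes the
feasible set, with an absolute Lipschitz constant, and on this set
\[
h=\tau g(\eta)-1 .
\]
By \eqref{slope}, any minimizer of the coercive function
$\eta'\mapsto|\tau g(\eta')-1|+\frac12\tau c_0\|\eta'-\eta\|$ is a zero of
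$\tau g-1$. It lies within distance $2|h|/(\tau c_0)$ of $\eta$. This is the error
bound in (i).

\emph{Step 3: the stationary points.} If $h=0$, then $\nabla f=0$, and a feasible
point is K-stationary with zero multipliers. Conversely, let $z$ be M-stationary,
and put $\mu=h(z)/f(z)$. We show that $\mu=0$.

If $\eta\neq0$, then $\Omega$ is a smooth manifold near $\Phi(z)$, and $(u,v)$ is
orthogonal to its tangent space. By \eqref{stat}, the derivative of $f$ along the
feasible set vanishes. That is, $\mu\tau\nabla g(\eta)=0$, and so $\mu=0$.

If $\eta=0$, then $(u,v)$ is a limit of regular normals at points
$\chi(s_k,\lambda_k,\eta_k)$ with $(s_k,\lambda_k,\eta_k)\to(1,1,0)$. Equation
\eqref{stat} forces the last blocks of both $u$ and $v$ to equal $\mu e_1$. For a
unit vector $d$, the directional derivative of $\chi$ along $(0,0,d)$ is the
tangent vector
\[
\big((0,o(1),d),\ (o(1),0,-\lambda_k(\nabla\varphi)'(\eta_k;d))\big).
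\]
It is bounded uniformly in $k$ and $d$, and its inner product with a regular normal
is nonpositive. The first coordinate of $(\nabla\varphi)'(\eta_k;d)$ is
$d_1+\tau g'(\eta_k;d)$. Hence $-\mu\tau g'(\eta_k;d)\le o(1)$ uniformly in $d$.
By \eqref{slope}, $\mu=0$. This proves (i) for every choice of $e$.

\emph{Step 4: the queries.} Fix the random choices of the algorithm and run it on
$\K_0$. Let $\eta^1,\dots,\eta^{Q+1}$ be the last blocks of the $Q$ answers and of
the output. Draw $e$ uniformly from the unit sphere of $e_1^\perp$. A cap
$\{e\mid\langle e,d\rangle\ge a\}$, with $\|d\|=1$ and $a\in[0,1)$, has measure at
most $\exp(-(n-1)a^2/2)$ on this sphere \cite[Lemma 2.2]{Ball}. Therefore, with
probability at least $1-(Q+1)\exp(-(n-1)/32)$,
\begin{equation}\label{miss}
\langle e,\eta^j\rangle\le\tfrac14\|\eta^j\|,\qquad j=1,\dots,Q+1 .
\end{equation}
On this event $\varphi_e(\eta^j)=\varphi_0(\eta^j)$, so every answer lies in
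$\K_e$. Since $\K_e\subset\K_0$, it is also the projection of the query onto
$\K_e$. The runs on $\K_0$ and $\K_e$ are therefore identical.

At a stationary point for $\K_e$ we have $\tau g(\eta)=1$. This forces
$\langle e,\eta\rangle>\frac12\|\eta\|$. It also forces $\|\eta\|\ge2$, because
$|g(\eta)|\le C_0\|\eta\|$. The $\frac54$-Lipschitz function
$\langle e,\cdot\rangle-\frac14\|\cdot\|$ thus exceeds $\frac12$ at $\eta$, while
by \eqref{miss} it is nonpositive at $\eta^{Q+1}$. So
$\|\eta-\eta^{Q+1}\|>\frac25$. Averaging over the random choices of the algorithm
yields a fixed $e$ for which (ii) holds.
\end{proof}

\begin{remark}
If $h=0$ is imposed as a constraint, the points in Theorem \ref{lower}(i) form the
feasible set. One linear constraint coupling $x$ and $y$ can thus make feasibility
exponentially hard, despite a global error bound with an absolute constant. Such
constraints cannot be added to \eqref{P} without a further hypothesis. The theorem
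concerns cones known only through projections, and it does not conflict with
methods that exploit the algebra of a particular cone \cite{HPD,JKMW}.
\end{remark}

\section{Conclusions}

Unique Lipschitz solvability is usually treated as a stability property. We have
shown that it also makes a smooth complementarity problem or variational
inequality tractable, at a projection cost that depends on neither the dimension
nor the convex set. For programs constrained by such problems, feasibility and
approximate chord-stationarity have dimension-free complexity. Approaching M-, S-
or K-stationary points has exponential complexity over general cones.

We do not know whether the powers of $\kappa$ in Theorem \ref{solve} or the factor
$\delta^{-1}$ in Theorem \ref{upper} are optimal. For linear equations, Krylov
methods reduce $\kappa^2$ to $\kappa$. The numerical constants have not been
optimized, and the algorithms have not been tested computationally.

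\end{document}
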